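# How to bound classification error by dispersion: a short proof by shrinking Voronoi cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gandar, Loosli and Deffuant showed that a simple classification rule on the unit cube of dimension $s$ has an error at most linear in the dispersion $\delta$ of the sample, when each class is a union of balls of radius $R>\delta$. First, we recall the boundary estimates on which their argument rests. Then we prove the same theorem by shrinking finitely many convex cells, with no reference to the boundary. The proof is self-contained and gives the explicit bound $6s\delta/R$.

**Keywords:** Active learning, classification, dispersion, generalisation error, Voronoi cells.

---

## 1. Introduction

An oracle labels each point of the unit cube $+1$ or $-1$. We may query it at finitely many points, and we must then predict all the other labels. When queries are expensive, it matters which property of the sample controls the error.

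For regression, Cervellera & Muselli [1] and Mary [8] answer this question in terms of discrepancy. For classification, Gandar, Loosli and Deffuant [3] propose dispersion. They assume that each class is a union of balls of a fixed radius, and they bound the error of a local rule by a constant times the dispersion. Their programme continues in [4] and [2], with experiments and algorithms for generating samples.

The argument of [3] encloses the errors in a tube around the boundary between the classes. Its difficulty is to estimate the volume of this tube. We instead exhibit a set on which the rule is right and whose volume is known exactly. The scaling behind this construction is classical in the theory of parallel sets (Kneser [7], Stachó [10]). Our contribution is to reduce the whole theorem to its elementary finite case, by keeping one ball per sample point and treating both labels together.

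Section 2 reviews the earlier arguments. Section 3 contains the theorem and its complete proof. Section 4 gives an example where the linear rate is attained, and Section 5 discusses what has been simplified.

## 2. The earlier arguments pass through the volume of a boundary layer

Nothing in this section is used in our proof. We write $V$ for Lebesgue measure.

**The original argument:**

Let $\partial f$ be the boundary between the classes and $S(\partial f)$ its surface area. The proof in [3] has four ingredients:

- (a) the rule is right wherever it does not guess;
- (b) it guesses only within distance $2\delta$ of $\partial f$;
- (c) this tube has volume at most $4\cdot 3^{s-1}S(\partial f)\,\delta$;
- (d) $S(\partial f)$ is finite.

The last two carry the difficulty. They are justified there only by a brief appeal to regularity and curvature.

**Comparison with bounds for parallel sets:**

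Let $K_r$ be the set of points within distance $r$ of a nonempty compact set $K\subset\mathbb R^s$. Kneser's inequality [7, 10] states that

$$V(K_{\tau b})-V(K_{\tau a})\le \tau^s\big(V(K_b)-V(K_a)\big)\qquad(0<a\le b,\ \tau\ge1).$$

It implies $V(K_{\tau r})\le\tau^sV(K_r)$ (see for instance [5, proof of Proposition 4.4]). Jog [6] combines Kneser's inequality with Voronoi cells, solid angles and finite approximation to bound $V(K_{r+\varepsilon}\setminus K_r)$, and applies such bounds to learning.

These results can replace (c) and (d), if one applies them to the closure of the set of ball centres of each class. That route still needs (a), a form of (b), and the proof of a volume inequality for arbitrary compact sets. Step 2 below is the same scaling principle in the case where it is immediate: finitely many centres whose balls cover the cube.

## 3. Shrinking finitely many cells is enough to bound the error

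**Dispersion and generalisation error:**

Let $I^s=[0,1]^s$, with the Euclidean distance $d$. A learning set is a finite nonempty set $E\subset I^s$. Its dispersion (see [9]) is

$$\delta=\max_{x\in I^s}\ \min_{e\in E}\ d(x,e)>0.$$

The generalisation error of an approximation $\hat f$ of $f:I^s\to\{-1,+1\}$ is $L(\hat f)=\int_{I^s}|\hat f-f|$. This is twice the volume of the misclassified set.

**The learning algorithm:**

The algorithm $A$ of [3] returns $A(E)=\hat f$, where

$$\hat f(x)=\begin{cases}+1&\text{if } d(x,e)\ge2\delta \text{ for all } e\in E \text{ with } f(e)=-1,\\ -1&\text{if } d(x,e)\ge2\delta \text{ for all } e\in E \text{ with } f(e)=+1,\\ \text{a random label}&\text{otherwise.}\end{cases}$$

Every $x$ has a sample point at distance at most $\delta<2\delta$. So the first two cases exclude each other, and *if all sample points at distance less than $2\delta$ from $x$ have the same label, then $\hat f(x)$ is that label.*

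**Remarks about conventions:**

Balls are those of the metric space $I^s$, that is, Euclidean balls centred in the cube and intersected with it. They may be open or closed. The bound holds for every outcome of the random labels. If such an outcome is not measurable, $L$ may be read as an upper integral.

**Theorem:**

*Let $f:I^s\to\{-1,+1\}$ and $R>0$. Suppose that each point of $I^s$ lies in a ball of radius $R$ on which $f$ is constant. Then every learning set $E$ of dispersion $\delta<R$ satisfies*

$$L(A(E))\le\frac{6s\,\delta}{R+\delta}<\lambda\delta,\qquad\text{where }\lambda=\frac{6s}{R}.$$

**Proof:**

Put $t=\dfrac{R-2\delta}{R+\delta}<1$. We must show that $L(A(E))\le2s(1-t)$. Since $L\le2$, we may assume $t>0$.

For each sample point, choose a ball of radius $R$ which contains it and on which $f$ is constant. Let $C$ be the finite set of their centres. Every point of the cube is within $\delta$ of $E$, hence within $R+\delta$ of $C$. For $c\in C$, consider its Voronoi cell and a shrunken copy:

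$$P_c=\{x\in I^s : d(x,c)\le d(x,c')\text{ for all }c'\in C\},\qquad Q_c=c+t\,(P_c-c).$$

The cell $P_c$ is the intersection of the cube with half-spaces, so it is convex. It contains $c$, so $Q_c\subset P_c$.

1. *The algorithm is right on each $Q_c$.* Points of $P_c$ are within $R+\delta$ of $c$, so any $x\in Q_c$ satisfies $d(x,c)\le t(R+\delta)=R-2\delta$. Thus $x$, and all sample points at distance less than $2\delta$ from $x$, are at distance less than $R$ from $c$. They all have the label $f(c)$, and therefore $\hat f(x)=f(x)$.

2. *The sets $Q_c$ fill a volume $t^s$.* The cells $P_c$ cover the cube and overlap only within hyperplanes. Hence $V\big(\bigcup_c Q_c\big)=\sum_c t^s\,V(P_c)=t^s$.

It follows that $L(A(E))\le2(1-t^s)\le2s(1-t)$. ∎

**Conclusion:**

This is the theorem of [3], with the same hypothesis, algorithm and range of $\delta$. In addition, $\lambda$ is explicit, is linear in the dimension, and depends on $f$ only through $R$.

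## 4. An example on regular grids

Write $u$ for the first coordinate of $x$, and let $f(x)=+1$ exactly when $u\ge1/2$. The hypothesis holds with closed balls of radius $R=1/4$. To obtain a suitable centre from $x$, replace $u$ by $3/4$ if $u\ge1/2$, and by $\max(u-1/4,0)$ otherwise.

Cut $I^s$ into $m^s$ equal cubes, with $m$ even and $m>2\sqrt s$, and let $E$ be the set of their centres. Then $\delta=\sqrt s/(2m)<R$. Each point of $I^s$ with $u=1/2$ is within $\delta$ of a sample point of each label. So the algorithm guesses throughout the slab $|u-1/2|<\delta$, which has volume $2\delta$. Fair guesses give an expected error of at least $2\delta$. For this algorithm, the order $\delta$ in the theorem therefore cannot be improved.

## 5. Conclusion and discussion

The proof uses the triangle inequality, the convexity of Voronoi cells, and the fact that a homothety of ratio $t$ multiplies volumes by $t^s$. It needs none of the four ingredients (a)–(d). It also needs no theorem on parallel sets and no passage to a limit, because the sample itself selects finitely many balls.

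The same lines prove slightly more. The ball condition is used only at the sample points. The cube can be replaced by any convex body, with volume normalised to one. The only property of $A$ that matters is that it follows unanimous sample points at distance less than $2\delta$. Under the same hypothesis, the bound therefore holds for the nearest neighbour rule too.

We do not claim that the factor $6s$ is optimal.
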